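# Dimension-Free Instability Bounds for Linearized and Polynomial Data-Driven Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anguluri, Al Makdah, Katewa, and Pasqualetti bound from below the probability that Gaussian perturbations of the training data destabilize a linearized data-driven controller. Their argument loses a factor proportional to the state dimension $n$. We show that this factor can be replaced by a logarithmic one that does not depend on $n$, and that it cannot be removed altogether. Consider a system with $m$ inputs whose gain is a polynomial of degree $q$ in independent random signs. If the closed-loop trace falls in each unit interval with probability at most $\eta$, then the closed loop is stable with probability at most $\eta\,(2+\log(1/\eta))^{Cmq}$. Examples show that the exponent is optimal up to the absolute constant $C$. For the linearized controller and arbitrary independent perturbations, the probability of stability is at most $(2+\log\hat v)^{Cm}/\sqrt{\hat v}$, where $\hat v\ge1$ is a truncated variance of the trace. The power $1/2$ is optimal. The proofs rest on a version of the Borel–Cartan theorem on zero-free holomorphic functions whose constants are polynomial in the number of functions.

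## 1. Introduction

Stabilizing controllers can be computed directly from experimental data (De Persis and Tesi, 2020), but they may be fragile. Recent studies examine the effect of noise on particular designs (Zeng et al., 2024), of errors in the gain (Li et al., 2025), and of deliberate poisoning (Digge et al., 2026).

Anguluri et al. (2020) treat an arbitrary differentiable design through its linearization. They observe that a stable $n\times n$ matrix has its trace in $(-n,n)$, and deduce that $s$ Gaussian perturbations leave the closed loop stable with probability $O(1/\sqrt s)$. This rate is independent of $n$ only because each perturbation is taken to move the trace by an amount proportional to $n$. If each moves it by an amount of order one, the bound has order $n/\sqrt s$. These authors also remark that the lower bounds they suggest for non-Gaussian perturbations are likely to be loose.

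In this paper we determine how far the trace argument can be improved. For a fixed number of inputs, we show that the closed loop is hardly more likely to be stable than its trace is to lie in the most likely interval of length one. The loss is a power of a logarithm, independent of $n$. This holds for finitely supported perturbations with atoms bounded below, and for gains of fixed polynomial degree (Theorem 5). A loss of this form is necessary (Theorem 8). For the linearized controller we allow arbitrary independent perturbations, and recover the square-root rate up to logarithms, uniformly in $n$ (Theorem 6).

Order-independent limits on the range of a single uncertain parameter are known in robust control (Tannenbaum, 1980; Dmitrishin et al., 2018). They do not address many discrete parameters: a line contains at most two sign vectors, and any two stable polynomials lie on a line. Littlewood–Offord theory handles discrete perturbations (Erdős, 1945; Esseen, 1968; Meka et al., 2016). However, its extensions to semialgebraic sets (Fox et al., 2023) have constants that depend on the set, and hence here on $n$.

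We use instead the theory of linear relations among zero-free functions, due to Borel (1897), Bloch (1926), and Cartan (1928). Cartan's theorem implies our Theorem 3 with an unspecified dependence on the number of functions. Cherry and Eremenko (2011) give related explicit estimates under a general position hypothesis, which is not available here. We prove that the dependence is polynomial. To our knowledge this is new, and it is what makes our losses logarithmic.

We use the following notation. The spectral radius and trace are $\rho(\cdot)$ and $\operatorname{tr}(\cdot)$. The open disc with center $w$ and radius $\delta$ is $D(w,\delta)$. A polynomial is stable if its roots lie in $D(0,1)$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 2. Problem Setup

Consider the system
$$x(t+1)=Ax(t)+Bu(t),\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m}.$$
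An algorithm $F$ maps input and state data $(U,X)$ to a gain $K=F(U,X)$. An adversary adds $z=(z_1,\dots,z_s)$ to $s$ entries of $X$, which changes the gain to $\widetilde K(z)$. We assume the following.

- **(A1)** The real random variables $z_1,\dots,z_s$ are independent.
- **(A2)** The entries of $\widetilde K(z)$ are polynomials in $z$ of degree at most $q$, where $q\ge1$.

Let $A_{\rm cl}=A+BK$ and $\widetilde A_{\rm cl}(z)=A+B\widetilde K(z)$. For $q=1$ we obtain the model of Anguluri et al. (2020),
$$\widetilde A_{\rm cl}(z)=A_{\rm cl}+\sum_{i=1}^s z_iBJ_i, \tag{1}$$
where $J_i$ is the derivative of $F$ with respect to the $i$-th perturbed entry. Assumption (A2) is exact when $F$ is polynomial in the perturbed entries. Otherwise it describes a Taylor approximation of $F$, and our results concern that approximation. Anguluri et al. also require $A_{\rm cl}$ to be stable and diagonalizable. Our bounds do not need this, and our examples satisfy it.

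Define
$$p=\mathbb P[\rho(\widetilde A_{\rm cl}(z))<1],\qquad \tau(z)=\operatorname{tr}\widetilde A_{\rm cl}(z),$$
and let $\eta\in(0,1]$ satisfy
$$\mathbb P[y\le\tau(z)\le y+1]\le\eta\quad\text{for all }y\in\mathbb R. \tag{2}$$
The trace argument gives $p\le2n\eta$. Our objective is the best bound on $p$ that does not involve $n$.

## 3. Instability results for data-driven state-feedback controllers

We first show that zero-free functions with well-separated logarithmic derivatives are linearly independent. Consequently, the stable closed loops in a low-dimensional family have few possible traces at unit resolution. A sampling argument then reduces the full perturbation to such a family. We begin with a standard estimate, in the form that we need.

**Lemma 1 (Minimum modulus)** *Let $0<\delta\le\varepsilon\le1/2$. Let $V$ be holomorphic on $D(0,1)$, with $|V|\le1$ and $|V(w_0)|\ge e^{-\lambda}$ for some $|w_0|\le1-\varepsilon$. Then $V$ has at most $20\lambda/\varepsilon^2$ zeros of modulus at most $1-\varepsilon/2$. Further, if $|w|\le1-\varepsilon$ and $V$ has no zero in $D(w,\delta)$, then $\varphi=-\log|V|$ satisfies*

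1. *$\varphi(w)\le20\lambda\varepsilon^{-3}\log(2/\delta)$;*
2. *$\varphi(w)\le20\lambda$, provided that $|w|,|w_0|\le r\le1/16$ and $\delta=r^8$;*
3. *$|V'(w)/V(w)|\le2\varphi(w)/\delta$.*

**Proof** Factoring out the Blaschke product gives $\varphi=P+\sum_\zeta G(\cdot,\zeta)$. Here $P\ge0$ is harmonic, $\zeta$ runs over the zeros of $V$, and
$$G(w,\zeta)=\log\frac{|1-\bar\zeta w|}{|w-\zeta|}=\tfrac12\log(1+Y(w,\zeta)),\qquad Y(w,\zeta)=\frac{(1-|w|^2)(1-|\zeta|^2)}{|w-\zeta|^2}.$$
We compare each term at $w$ with its value at $w_0$. Notice that $Y(w,\zeta)\le\kappa Y(w_0,\zeta)$ with $\kappa\ge1$ implies $G(w,\zeta)\le\kappa G(w_0,\zeta)$.

If $|\zeta|\le1-\varepsilon/2$, then $Y(w_0,\zeta)\ge\varepsilon^2/8$, so $G(w_0,\zeta)\ge\varepsilon^2/20$. This bounds the number of these zeros, and each satisfies $G(w,\zeta)\le\log(2/\delta)$. The other zeros satisfy $Y(w,\zeta)\le16\varepsilon^{-3}Y(w_0,\zeta)$. Harnack's inequality gives $P(w)\le4\varepsilon^{-2}P(w_0)$. This proves claim 1.

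For claim 2, if $|\zeta|\ge2r$, then $Y(w,\zeta)\le10Y(w_0,\zeta)$. If $|\zeta|<2r$, then $G(w_0,\zeta)\ge\log\frac1{4r}\ge\frac12\log\frac1r$, while $G(w,\zeta)\le9\log\frac1r$. Also, $P(w)\le2P(w_0)$.

Claim 3 is the gradient estimate for the nonnegative harmonic function $\varphi$ on $D(w,\delta)$. ∎

Let $N$ be a large integer. Consider at most $N$ zero-free holomorphic functions $f_a$ on $D(0,4)$, and write $h_{ab}=f_a'/f_a-f_b'/f_b$. For a set $S$ of indices, let $W_S$ be the Wronskian of $(f_a)_{a\in S}$, and let
$$V_S=W_S\Big/\prod_{a\in S}f_a .$$
Thus $V_S=1$ if $|S|\le1$. Writing $Sa$ for $S\cup\{a\}$, Jacobi's identity $W_SW_{Sab}=\pm(W_{Sa}'W_{Sb}-W_{Sa}W_{Sb}')$ becomes
$$V_SV_{Sab}=\pm V_{Sa}V_{Sb}\left(h_{ab}+\frac{V_{Sa}'}{V_{Sa}}-\frac{V_{Sb}'}{V_{Sb}}\right) \tag{3}$$
wherever $V_{Sa}V_{Sb}\ne0$.

If $M\ge3N$ and $|h_{ab}|\le M$ on $D(w,1/M)$ for all $a,b\in S$, then
$$|V_S(w)|\le M^{N^2}. \tag{4}$$
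Indeed, $V_S$ is unchanged when all functions are divided by one $f_b$ with $b\in S$. After this division $|f_a|\le e|f_a(w)|$ on the disc, so $|f_a^{(l)}(w)/f_a(w)|\le e\,l!\,M^l$. With $k=|S|$, expanding the determinant gives $|V_S(w)|\le k!\prod_{l<k}e\,l!\,M^l\le M^{k^2}$.

We also use the following estimate of Beurling (1933). Let $h$ be holomorphic near the closed unit disc, with $|h|\le M$ on that disc and $0<\mu<|h(0)|$. Let $\Gamma=\{t\in(0,1):\min_{|w|=t}|h(w)|\le\mu\}$. Then
$$\log\frac{|h(0)|}{\mu}\le C\exp\left(-\frac12\int_\Gamma\frac{dt}{t}\right)\log\frac M\mu . \tag{5}$$

Adding one function at a time in (3) leads to losses that are exponential in $N$. The next lemma avoids this by splitting the family into two parts of comparable size.

**Lemma 2 (Families of moderate growth)** *Let $N$ exceed a sufficiently large absolute constant, and let $r=N^{-30}$. Let $S$ be nonempty. Assume that, for all distinct $a,b\in S$,*
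$$|h_{ab}(0)|\ge r^{-11}\qquad\text{and}\qquad\max_{|w|\le2}|h_{ab}(w)|\le e^{N^2}.$$
*Then $\lambda(S):=N^4-\log\max_{|w|\le r}|V_S(w)|$ is at most $N^4|S|^{10}$.*

**Proof** We use induction on $k=|S|$. The case $k=1$ is immediate, so let $k\ge2$. By (4), $|V_T|\le e^{N^4}$ on the unit disc for every $T\subseteq S$. Throughout, Lemma 1 is used with $\varepsilon=1/2$.

*(Choice of a point)* Call a pair $\{a,b\}$ bad at $t>0$ if $|h_{ab}(t)|\le r^{-11}/e$. By (5), the set of $t\in(0,1)$ at which a given pair is bad has measure at most $2\log(CN^2)\le5\log N$ with respect to $dt/t$.

Draw $t$ from $[r^2,r/2]$ with density proportional to $1/t$. This interval has measure at least $25\log N$, so each pair is bad with probability at most $1/5$. With probability at least $1/2$, therefore, at most $2/5$ of the pairs are bad.

By Lemma 1 applied to $e^{-N^2}h_{ab}$, the functions $h_{ab}$ have in total at most $40N^4$ zeros of modulus at most $3/4$. The values of $t\in[r^2,r/2]$ within distance $r^3$ of these zeros have measure at most $80N^4r<1$. We can thus fix $t$ so that at most $2/5$ of the pairs are bad and no $h_{ab}$ vanishes in $D(t,r^3)$.

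*(Balanced splitting)* Join $a$ and $b$ when $|h_{ab}(t)|<r^{-10}$. Every pair within a connected component of this graph is bad, because $Nr^{-10}\le r^{-11}/e$. A component with more than $2k/3$ elements would contain more than $4/9$ of all pairs, so none exists.

The components can then be grouped into two sets $S_1$ and $S_2$, each of size at most $2k/3$. To do so, take for $S_1$ a component of size at least $k/3$ if there is one. Otherwise, add components to $S_1$ until its size first reaches $k/3$.

For $a\in S_1$ and $b\in S_2$ we have $|h_{ab}(t)|\ge r^{-10}$. The function $N^2-\log|h_{ab}|$ is nonnegative and harmonic on $D(t,r^3)$, and is at most $N^2$ at $t$. By Harnack's inequality, on $D(t,r^4)$ it exceeds its value at $t$ by at most $3rN^2\le\log2$. Hence
$$|h_{ab}|\ge r^{-10}/2\quad\text{on }D(t,r^4),\qquad a\in S_1,\ b\in S_2. \tag{6}$$

*(Merging the parts)* Order $S_1$ and $S_2$. Let $V_{i,j}=V_T$, where $T$ consists of the first $i$ elements of $S_1$ and the first $j$ elements of $S_2$. There are at most $N^2$ such sets, and by induction those with $T\ne S$ satisfy $\lambda(T)\le N^{14}$.

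By Lemma 1, the functions $V_T$ with $T\neq S$ have in total at most $80N^{16}$ zeros of modulus at most $3/4$. Comparing areas, we find $w\in D(t,r^4)$ at distance at least $r^8$ from all their zeros. Notice that $|w|\le r$. Claims 2 and 3 of Lemma 1, applied to $e^{-N^4}V_T$, give
$$N^4-\log|V_T(w)|\le20\lambda(T),\qquad |V_T'(w)/V_T(w)|\le40N^{14}r^{-8}\le r^{-9}.$$
Together with (3) and (6), this shows that at $w$
$$|V_{i,j}V_{i-1,j-1}|\ge|V_{i,j-1}V_{i-1,j}|>0,\qquad 1\le i\le|S_1|,\ 1\le j\le|S_2|.$$
The product of these inequalities telescopes to $|V_S(w)|\ge|V_{S_1}(w)V_{S_2}(w)|$. Therefore
$$\lambda(S)\le20\lambda(S_1)+20\lambda(S_2)\le40(2/3)^{10}N^4k^{10}\le N^4k^{10}.\qquad∎$$

We now remove the growth assumption. When it fails, some $h_{ab}$ is large enough to absorb exponential losses, and the classical method of Borel and Cartan applies.

**Theorem 3 (Polynomial Borel–Cartan bound)** *There is an absolute constant $C_0$ with the following property. If $f_1,\dots,f_N$ are holomorphic and zero-free on $D(0,1)$, and*
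$$\left|\frac{f_a'(0)}{f_a(0)}-\frac{f_b'(0)}{f_b(0)}\right|\ge C_0N^{330}\quad\text{for all }a\ne b,$$
*then $f_1,\dots,f_N$ are linearly independent.*

**Proof** Replace $f_a(w)$ by $f_a(w/4)$, and replace $N$ by $\max\{N,N_0\}$ for a large absolute constant $N_0$. With $C_0=4N_0^{330}$, we obtain at most $N$ functions on $D(0,4)$ with $|h_{ab}(0)|\ge N^{330}$. Define
$$R_k=2+\frac kN,\qquad \Lambda_S(R)=\max\Big\{N^2,\ \log\max_{a,b\in S}\max_{|w|\le R}|h_{ab}(w)|\Big\}.$$
We prove by induction on $k=|S|$ that
$$\max_{|w|\le R_k}|V_S(w)|\ge\exp\big(-\Lambda_S(R_k)^{12k}\big). \tag{7}$$
The full Wronskian is then not identically zero, which proves the theorem.

The case $k=1$ is immediate. If $\Lambda_S(2)=N^2$, then (7) follows from Lemma 2. Assume therefore that $k\ge2$ and $\Lambda_S(2)>N^2$.

*(Choice of a radius)* Starting from $R=R_{k-1}$, replace $R$ by $R+\Lambda_S(R)^{-2}$ for as long as this increases $\Lambda_S$ by more than one. The steps, including the last one attempted, have total length at most $\sum_{j\ge0}(N^2+j)^{-2}\le1/N$. The process stops because $\Lambda_S$ is bounded on $[2,3]$. We obtain $R\ge R_{k-1}$ such that $\Lambda=\Lambda_S(R)$ satisfies
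$$R+\Lambda^{-2}\le R_k,\qquad\Lambda_S(R+\Lambda^{-2})\le\Lambda+1 .$$
Since $\Lambda\ge N^2$ and $N$ is large, we also have $\Lambda^{12N}\le e^{\Lambda/4}$.

Let $R'=R+\Lambda^{-2}/2$. By (4), $|V_T|\le e^{2\Lambda^2}$ on $D(0,R')$ for all $T\subseteq S$. Choose $a,b\in S$ and $|w_*|\le R$ with $|h_{ab}(w_*)|=e^\Lambda$. Cauchy's estimate gives $|h_{ab}'|\le2\Lambda^2e^{\Lambda+1}$ on $D(0,R')$. Thus $|h_{ab}|\ge e^\Lambda/2$ on $D(w_*,\Lambda^{-3})$.

*(Induction step)* For $T=S\setminus\{a\}$ and $T=S\setminus\{b\}$, apply Lemma 1 to the function $e^{-2\Lambda^2}V_T(R'\,\cdot)$ with
$$\varepsilon=\Lambda^{-3},\qquad\delta=e^{-\Lambda/2},\qquad\lambda=2\Lambda^{12(k-1)}.$$
The induction hypothesis supplies $w_0$. After division by $R'$, all points of modulus at most $R+\Lambda^{-3}$ have modulus at most $1-\varepsilon$, as required.

The two functions have at most $40\lambda\Lambda^6$ zeros of modulus at most $1-\varepsilon/2$. The discs of radius $\delta$ around these zeros have too little area to cover the rescaled disc $D(w_*,\Lambda^{-3})/R'$. Hence there is $w\in D(w_*,\Lambda^{-3})$ at which, by claims 1 and 3, both sets $T$ satisfy
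$$2\Lambda^2-\log|V_T(w)|\le\Lambda^{12k-1},\qquad|V_T'(w)/V_T(w)|\le2e^{\Lambda/2}\Lambda^{12k-1}\le e^\Lambda/8 .$$
Apply (3) with base set $S\setminus\{a,b\}$. The factor in parentheses has modulus at least $e^\Lambda/4\ge1$, so
$$\log|V_S(w)|\ge2(2\Lambda^2-\Lambda^{12k-1})-2\Lambda^2\ge-\Lambda^{12k}.$$
Since $|w|\le R_k$ and $\Lambda\le\Lambda_S(R_k)$, this proves (7). ∎

Polynomial growth in $N$ is necessary in Theorem 3. For $N\ge3$, take $N$ points $a$ in the unit disc at mutual distance at least $c/\sqrt N$. The zero-free functions $(1+aw)^{N-2}$ are linearly dependent, and their logarithmic derivatives at zero are at least $c\sqrt N$ apart.

We return to the closed loop. For $l\in\mathbb Z$, let
$$E_l=\{z\in\mathbb R^s:\rho(\widetilde A_{\rm cl}(z))<1,\ \ l\le\tau(z)<l+1\},$$
so that $p=\sum_l\mathbb P[z\in E_l]$. We call $z'$ a *$\theta$-copy* of $z$ if each coordinate of $z$ is independently kept with probability $\theta$, and otherwise resampled. The next proof groups the coordinates into random blocks, a device familiar from Peres (2004).

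**Lemma 4 (Collisions of stable traces)** *Assume (A1) and (A2), and let $d\ge2$ be an integer. Let $j$ be binomial with parameters $d$ and $1/d$, independent of $z$. Given $j$, let $z'$ be a $(j/d)$-copy of $z$. Then*
$$p^2\le d^{\,Cmq}\sum_l\mathbb P[z\in E_l,\ z'\in E_l].$$

**Proof** Draw independent copies $z^{(1)},\dots,z^{(d)}$ of $z$, and independent uniform labels $\pi(1),\dots,\pi(s)\in\{1,\dots,d\}$. For $y\in\{1,\dots,d\}^d$, define $z(y)$ by
$$z(y)_i=z_i^{(y_{\pi(i)})}.$$
All vectors $z(y)$ lie in a space of dimension at most $d^2$, spanned by the restrictions of the $d$ copies to the $d$ blocks of $\pi$.

The identity
$$\det(\xi I-A-B\widetilde K)=\det(\xi I-A)\det\big(I_m-\widetilde K(\xi I-A)^{-1}B\big)$$
shows that the characteristic polynomial has degree at most $m$ in $\widetilde K$, and so at most $mq$ in $z$. The functions
$$f_y(w)=\det\big(I-w\widetilde A_{\rm cl}(z(y))\big)$$
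therefore span a space of dimension at most $N=(d^2+1)^{mq}$.

If $\widetilde A_{\rm cl}(z(y))$ is stable, then $f_y$ is zero-free on the unit disc, with $f_y(0)=1$ and $f_y'(0)=-\tau(z(y))$. By Theorem 3, at most $N$ of these traces can be pairwise at least $C_0(N+1)^{330}$ apart. Every other such trace is within this distance of a maximal separated set. It follows that the vectors $z(y)$ meet at most $CN^{331}\le d^{\,Cmq}$ of the sets $E_l$.

Let $\beta_l$ be the fraction of $y$ with $z(y)\in E_l$. The Cauchy–Schwarz inequality gives
$$\Big(\sum_l\beta_l\Big)^2\le d^{\,Cmq}\sum_l\beta_l^2.$$
Each $z(y)$ has the law of $z$, so the left side has expectation at least $p^2$. Further, $\mathbb E[\beta_l^2]=\mathbb P[z(y),z(y')\in E_l]$ for independent uniform $y$ and $y'$. The number $j$ of positions in which $y$ and $y'$ agree is binomial with parameters $d$ and $1/d$. Given $y$ and $y'$, the independence of the labels makes $z(y')$ a $(j/d)$-copy of $z(y)$. ∎

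Below we use that $\mathbb E[e^j]\le e^{e-1}<6$. We also use the General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10), applied to an indicator function. Suppose that each $z_i$ takes finitely many values, each with probability at least $\alpha$. If $0\le\theta<\alpha$ and $z'$ is a $\theta$-copy of $z$, then every set $E$ satisfies
$$\mathbb P[z\in E,\ z'\in E]\le\mathbb P[z\in E]^{2/(1+\theta/\alpha)}. \tag{8}$$

**Theorem 5 (Dimension-free trace bound)** *Assume (A1) and (A2). Let each $z_i$ take finitely many values, each with probability at least $\alpha$, and let $\eta$ satisfy (2). Then, for every $n$, $A$, and $B$,*
$$\mathbb P[\rho(\widetilde A_{\rm cl})\ge1]\ \ge\ 1-\eta\left(\frac{2+\log(1/\eta)}{\alpha}\right)^{Cmq}.$$

**Proof** Apply Lemma 4 with $d=\lceil2+2\alpha^{-1}\log(1/\eta)\rceil$. Condition on $j$, and let $\kappa=j/(\alpha d)$ and $p_l=\mathbb P[z\in E_l]\le\eta$. Then
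$$\mathbb P[z,z'\in E_l\mid j]\le p_l\,\eta^{1-2\kappa}\le p_l\,\eta\,e^{j}.$$
For $\kappa<1$, the first inequality follows from (8) and $(1-\kappa)/(1+\kappa)\ge1-2\kappa$. For $\kappa\ge1$, it holds because $\eta^{1-2\kappa}\ge1$. The second inequality follows from the choice of $d$.

Summing over $l$ and averaging over $j$ gives $p^2\le6d^{\,Cmq}p\,\eta$. Finally, $d\le((2+\log(1/\eta))/\alpha)^2$. ∎

Theorem 5 converts anticoncentration bounds for the trace into instability bounds that are uniform in $n$. For instance, let $z$ consist of random signs. Suppose that $\tau$, written as a multilinear polynomial, has $k$ monomials of degree $q$ in disjoint sets of variables, with coefficients of modulus at least one. For fixed $q$, Meka et al. (2016) prove that (2) holds with $\eta=k^{-1/2+o(1)}$. Hence $p\le k^{-1/2+o(1)}$ for fixed $m$ and $q$.

For the linearized model, no assumption on the distributions is needed.

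**Theorem 6 (Convergence rate)** *Consider (1) under (A1). Let $z_i^*$ be an independent copy of $z_i$, and define*
$$\omega_i=\mathbb E\min\big\{1,\ [\operatorname{tr}(BJ_i)]^2(z_i-z_i^*)^2\big\},\qquad\hat v=\sum_{i=1}^s\omega_i .$$
*If $\hat v\ge1$, then, for every $n$, $A$, and $B$,*
$$\mathbb P[\rho(\widetilde A_{\rm cl})\ge1]\ \ge\ 1-\frac{(2+\log\hat v)^{Cm}}{\sqrt{\hat v}}.$$

**Proof** Apply Lemma 4 with $d=\lceil2+\log\hat v\rceil$. Let $I$ be the set of resampled coordinates, and let $\Omega=\sum_{i\in I}\omega_i$.

For fixed $I$, the inequality of Esseen (1968) states that $\sum_{i\in I}\operatorname{tr}(BJ_i)z_i'$ lies in any given unit interval with probability at most $C\Omega^{-1/2}$. This probability is therefore also at most $C(1+\Omega)^{-1/2}$. Conditioning on $z$ and $I$, which are independent, gives
$$\sum_l\mathbb P[z,z'\in E_l]\le Cp\,\mathbb E[(1+\Omega)^{-1/2}].$$

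Given $j$, each index belongs to $I$ independently with probability $1-j/d$. Let $\Omega_{-i}$ be $\Omega$ without its $i$-th term. Since $\omega_i+\Omega_{-i}\le1+\Omega$,
$$1\ge\mathbb P[\Omega>0\mid j]=\Big(1-\frac jd\Big)\sum_{i:\,\omega_i>0}\mathbb E\Big[\frac{\omega_i}{\omega_i+\Omega_{-i}}\,\Big|\,j\Big]\ge\Big(1-\frac jd\Big)\,\hat v\;\mathbb E\Big[\frac1{1+\Omega}\,\Big|\,j\Big].$$
Thus $\mathbb E[(1+\Omega)^{-1/2}\mid j]\le\sqrt{2/\hat v}$ when $j\le d/2$. Also, $\mathbb P[j>d/2]\le6e^{-d/2}\le6/\sqrt{\hat v}$. Lemma 4 now yields $p\le Cd^{\,Cm}/\sqrt{\hat v}$. ∎

Suppose that the $z_i$ share a nonconstant law and that $|\operatorname{tr}(BJ_i)|\ge\gamma>0$. Then $\hat v$ has order $s$, and
$$p=O\big((\log s)^{Cm}/\sqrt s\big),$$
with an implied constant that depends only on $m$, $\gamma$, and the law. In particular, a number of perturbed entries independent of $n$ makes instability likely. For sensitivities of this size and perturbations of finite variance, the trace argument needs order $n^2$ entries.

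**Remark 7 (Size of the constants)** We have not optimized the exponent in Theorem 3, and the resulting constant $C$ is large. Our bounds identify how the probability of stability scales. For systems of moderate dimension, the bound $p\le2n\eta$ remains numerically better. □

## 4. Illustrative examples

We now show that little room is left in Theorems 5 and 6. In both examples the $z_i$ are independent uniform signs, and $F$ is the polynomial map $F(U,X+Z)=\widetilde K(z)$. The model is therefore exact.

**Theorem 8 (Necessity of the logarithmic factor)** *Let $m,q\ge1$, $k\ge q$, and $s=mk$. There exist a controllable system with $m$ inputs and a gain satisfying (A2) such that $A_{\rm cl}$ is stable and diagonalizable, (2) holds with $\eta=2^{-s}$, and*
$$p\ \ge\ \binom kq^m\eta\ \ge\ \eta\left(\frac{\log_2(1/\eta)}{mq}\right)^{mq}.$$

**Proof** Take $m$ decoupled single-input systems in controllable canonical form, each of order $\nu=2^{s+1}$. In each subsystem, the gain is in affine bijection with the monic closed-loop characteristic polynomial. It thus suffices to specify these polynomials.

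Partition $\{1,\dots,s\}$ into $m$ sets of size $k$, one for each subsystem. For the subsystem with index set $I$, let $\tau_I(z)=\sum_{i\in I}2^iz_i$. Then $|\tau_I(z)|<\nu$ for every sign vector. Assign to this subsystem the polynomial
$$P_z(\xi)=\xi^\nu-\tfrac12-\tau_I(z)\,\xi^{\nu-1}+\sum_{l=0}^{\nu-2}c_l(z)\,\xi^l,$$
where each $c_l$ is a homogeneous multilinear polynomial of degree $q$ in $(z_i)_{i\in I}$.

The $\binom kq$ multilinear monomials of degree $q$ are linearly independent on $\{-1,1\}^I$. Hence there are $\binom kq$ sign patterns on which the values of every $c_l$ can be prescribed freely. On these patterns, prescribe them so that
$$P_z(\xi)=\big(\xi-\tau_I(z)/\nu\big)^\nu.$$
This polynomial is stable, and its two leading coefficients have the required form.

The subsystems are independent, so $p\ge(\binom kq2^{-k})^m$. The total trace is $\sum_i2^iz_i$, whose $2^s$ values are at least $4$ apart. Thus (2) holds with $\eta=2^{-s}$. The nominal polynomial $P_0(\xi)=\xi^\nu-\frac12$ is stable with distinct roots, so $A_{\rm cl}$ is stable and diagonalizable. Finally, $\binom kq\ge(k/q)^q$. ∎

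Fix $m$ and $q$, and let $\eta=2^{-mk}\to0$. By Theorems 5 and 8, the supremum of $p$ over all systems with sign perturbations satisfying (2) is
$$\eta\,\big(\log(1/\eta)\big)^{\Theta(mq)}.$$
In particular, the factor $2n$ in the trace argument cannot be replaced by a constant, even for a linearized controller with a single input.

To assess Theorem 6, take $n=m$, $A=0$, $B=I$, $K=0$, and $J_i=(\gamma/m)I$, with $\gamma\ge1$ and $s$ even. Then
$$\hat v=\frac s2,\qquad p=\mathbb P\Big[\Big|\sum_iz_i\Big|<\frac m\gamma\Big].$$
For $\gamma=1$, standard binomial estimates give $p\ge c\min\{1,m/\sqrt{\hat v}\}$. Thus the power $1/2$ is optimal, and the bound must depend on $m$.

For every $\gamma$ we also have $p\ge\mathbb P[\sum_iz_i=0]\ge c/\sqrt s$, although the variance $\gamma^2s$ of the trace can be arbitrarily large. Hence $\hat v$ cannot be replaced by the untruncated variance that appears in the Gaussian bound of Anguluri et al. (2020).

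## 5. Conclusion

We have given lower bounds, independent of the state dimension, on the probability that independent perturbations of the data destabilize a linearized or polynomial controller. For random signs, the dimension is replaced by a logarithmic factor whose exponent we determine up to an absolute constant. For the linearized controller, the square-root rate holds for arbitrary distributions, up to logarithms. We do not know whether the logarithmic factor in Theorem 6 is necessary. The best exponents in Theorems 3 and 5, and the extension to algorithms that are not polynomial, also remain open.

## References

R. Anguluri, A. A. Al Makdah, V. Katewa, and F. Pasqualetti. On the robustness of data-driven controllers for linear systems. *Learning for Dynamics and Control*, 2020. arXiv:1912.10231.

A. Beurling. *Études sur un problème de majoration*. Thesis, Uppsala, 1933.

A. Bloch. Sur les systèmes de fonctions holomorphes à variétés linéaires lacunaires. *Ann. Sci. École Norm. Sup.*, 43, 1926.

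É. Borel. Sur les zéros des fonctions entières. *Acta Math.*, 20, 1897.

H. Cartan. Sur les systèmes de fonctions holomorphes à variétés linéaires lacunaires et leurs applications. *Ann. Sci. École Norm. Sup.*, 45, 1928.

W. Cherry and A. Eremenko. Landau's theorem for holomorphic curves in projective space and the Kobayashi metric on hyperplane complements. *Pure Appl. Math. Q.*, 7, 2011.

C. De Persis and P. Tesi. Formulas for data-driven control: Stabilization, optimality, and robustness. *IEEE Trans. Automat. Control*, 65, 2020.

V. Digge, M. Vanelli, A. W. Al-Dabbagh, J. M. Hendrickx, and G. Bianchin. Data poisoning attacks can systematically destabilize data-driven control synthesis. arXiv:2604.08392, 2026.

D. Dmitrishin, P. Hagelstein, A. Khamitova, and A. Stokolos. Limitations of robust stability of a linear delayed feedback control. *SIAM J. Control Optim.*, 56, 2018.

P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51, 1945.

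C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 9, 1968.

J. Fox, M. Kwan, and H. Spink. Geometric and o-minimal Littlewood–Offord problems. *Ann. Probab.*, 51, 2023.

Y. Li, A. Shakouri, and M. K. Camlibel. Fragility analysis of data-driven feedback gains. arXiv:2510.00717, 2025.

R. Meka, O. Nguyen, and V. Vu. Anti-concentration for polynomials of independent random variables. *Theory Comput.*, 12, 2016.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control*, 32, 1980.

X. Zeng, L. Bako, and N. Ozay. Noise sensitivity of the semidefinite programs for direct data-driven LQR. arXiv:2412.19705, 2024.
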